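\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Bias and variance of the moment estimator for randomly sampled continuous time AR(1) processes: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary derivation of the asymptotic bias and variance of the moment estimators of Srivastava and Li for a continuous time AR(1) process observed at renewal times. All constants are computed from a single pair of successive observations. The original theorem is not correct as printed: one constant misses a term, and the estimator must be modified on a rare event to have moments. We prove all four formulas in corrected form, with an error rate and for an arbitrary spacing distribution.
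\end{abstract}

\section{Introduction}

When a continuous time process is observed at random instants, the accuracy of an estimator depends on the law of those instants. A basic model for studying this dependence is the continuous time AR(1), or Ornstein-Uhlenbeck (OU), process. It is the stationary solution of
\begin{equation}\label{ou}
dX_t=-\alpha X_t\,dt+\sigma\,dB_t,\qquad \alpha,\sigma>0,
\end{equation}
where $B$ is a Brownian motion.

For equally spaced data, the order $1/n$ bias of the sample autocorrelation goes back to \citet{MP} and \citet{Kendall}. For randomly spaced data, \citet{AM} developed a general theory of estimators of diffusions. \citet{BC} proved central limit theorems for the sample autocorrelations of L\'evy driven moving averages at renewal times, by truncation and strong mixing, and applied them to the OU drift under Poisson sampling. A limit law, however, gives neither the bias nor the convergence of the variance.

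These two quantities are the subject of Theorem~1 of \citet{SL}, for moment estimators of $\alpha$ and $\sigma^2$. Their argument uses the normality of $X$ to write three covariances as double sums. Each sum is split into cases and evaluated through convolutions of the spacing density and the renewal density. The results are then put into Taylor expansions whose remainders are not estimated.

Here we replace the double sums by two telescoping identities, which also control the remainders. The statement itself needs two repairs, and we prove that both are necessary. The constant $1+g(2\alpha)-2g^2(\alpha)$, where $g$ is the Laplace transform of the spacing, must be replaced by $1+2g(2\alpha)-3g^2(\alpha)$. Also, the estimator is undefined with positive probability, and it can have infinite mean on the event where it is defined.

The tools are classical. The sampled process is a random coefficient autoregression, for which martingale methods are standard \citep{NQ}. Our martingales come from eigenfunctions, as in \citet{KS}. Under random sampling the eigenvalues are values of $g$, a fact used by \citet{CT}. Writing a sum as a martingale plus boundary terms is the device of \citet{Gordin}, and the Taylor remainder is treated in the manner of \citet[Section~27.7]{Cramer}. We claim no novelty for these ideas, or for the corrected constant as the variance of a limit law. None of these works is needed to check the proof.

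\section{Moment estimators of the parameters}\label{s2}

Let the sampling times $\tau=\{t_i\}$ be independent of $X$, with independent and identically distributed spacings $\Delta_i=t_{i+1}-t_i>0$. Neither a density nor a finite mean is assumed. The function $g(s)=E[e^{-s\Delta_1}]$ is smooth on $(0,\infty)$, has $g'<0$, and maps $(0,\infty)$ onto $(0,1)$. For $n\ge2$ put
$$
T_n=\frac1n\sum_{i=1}^{n-1}X_{t_i}X_{t_{i+1}},\qquad V_n=\frac1n\sum_{i=1}^{n}X_{t_i}^2 .
$$
The estimators of \citet{SL} are
\begin{equation}\label{est}
\hat\alpha_n=g^{-1}(T_n/V_n),\qquad \hat\sigma_n^2=2\hat\alpha_nV_n .
\end{equation}

Although $|T_n|<V_n$ almost surely, the event $T_n\le0$ has positive probability, and on it (\ref{est}) has no meaning. Some convention is therefore required, and we treat a whole class of them at once. A {\it version} of the estimator is a sequence of real statistics $\hat\alpha_n$ which, for all large $n$, equal $g^{-1}(T_n/V_n)$ whenever $T_n/V_n$ lies in some fixed neighbourhood of $g(\alpha)$. We always take $\hat\sigma_n^2=2\hat\alpha_nV_n$. A version is {\it regular} if $E[\hat\alpha_n^4]$ grows at most polynomially in $n$. For every spacing distribution and every $\alpha$, the capped estimator
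\begin{equation}\label{cap}
\tilde\alpha_n=\min\{g^{-1}(T_n/V_n),\,n\}\ \text{ if }T_n>0,\qquad \tilde\alpha_n=n\ \text{ if }T_n\le0,
\end{equation}
is a regular version.

\section{Bias and variance of the moment estimators}\label{s3}

Write $\|\cdot\|_p$ for the $L^p$ norm, and set
$$
\eta=\frac{\sigma^2}{2\alpha},\qquad a=g(\alpha),\qquad b=g(2\alpha),\qquad \kappa=1+2b-3a^2 .
$$
In place of $T_n$ and $V_n$ we work with
$$
S_n=\frac{T_n-aV_n}{\eta},\qquad U_n=\frac{V_n}{\eta}-1 .
$$
The proofs of the results below are in the Appendix.

\bigskip\noindent
{\bf Proposition 1.} {\it We have $E[S_n]=-a/n$ and $E[U_n]=0$. For every finite $p\ge1$, the norms $\|S_n\|_p$ and $\|U_n\|_p$ are $O(n^{-1/2})$. Up to errors $O(n^{-1/2})$,
$$
nE[S_n^2]=\kappa,\qquad nE[S_nU_n]=2a,\qquad nE[U_n^2]=\frac{2(1+b)}{1-b}.
$$}

\noindent
The first two Taylor coefficients of $g^{-1}$ at $a$ are
$$
c_1=\frac1{g'(\alpha)},\qquad c_2=-\frac{g''(\alpha)}{2(g'(\alpha))^3}.
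$$

\bigskip\noindent
{\bf Proposition 2.} {\it For every regular version,
\begin{align}
\hat\alpha_n-\alpha&=c_1S_n-c_1S_nU_n+c_2S_n^2+r_n,\label{expa}\\
\frac{\hat\sigma_n^2-\sigma^2}{2\eta}&=\alpha U_n+c_1S_n+c_2S_n^2+r_n',\label{exps}
\end{align}
where $\|r_n\|_2$ and $\|r_n'\|_2$ are $O(n^{-3/2})$.}

\bigskip\noindent
Taking means and variances gives the main result.

\bigskip\noindent
{\bf Theorem 1.} {\it For every regular version, the following hold up to errors $O(n^{-1/2})$.
\begin{enumerate}
\item The biases satisfy
\begin{align*}
n\{E[\hat\alpha_n]-\alpha\}&=-\frac{3g(\alpha)}{g'(\alpha)}-\frac{g''(\alpha)\,\kappa}{2(g'(\alpha))^3},\\
n\{E[\hat\sigma_n^2]-\sigma^2\}&=2\eta\left\{-\frac{g(\alpha)}{g'(\alpha)}-\frac{g''(\alpha)\,\kappa}{2(g'(\alpha))^3}\right\}.
\end{align*}
\item The variances satisfy
\begin{align*}
n\Var[\hat\alpha_n]&=\frac{\kappa}{(g'(\alpha))^2},\\
n\Var[\hat\sigma_n^2]&=4\eta^2\left\{2\alpha^2+\frac{4\alpha^2g(2\alpha)}{1-g(2\alpha)}+\frac{4\alpha g(\alpha)}{g'(\alpha)}+\frac{\kappa}{(g'(\alpha))^2}\right\}.
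\end{align*}
\end{enumerate}}

If the spacing has a density $f$, and $H=\sum_{k\ge1}f^{*k}$ is the renewal density, then $\int_0^\infty e^{-2\alpha v}H(v)\,dv=\sum_{k\ge1}b^k=b/(1-b)$. So these are exactly the four formulas of \citet{SL}, except that they have $\kappa_0=1+b-2a^2$ in place of $\kappa$. The difference
$$
\kappa-\kappa_0=b-a^2=\Var[e^{-\alpha\Delta_1}]
$$
is positive unless the spacing is constant. It arises in their equation~(12), which computes $E[\Var(T_n\mid\tau)]$ and omits $\Var(E[T_n\mid\tau])=\eta^2(n-1)(b-a^2)/n^2$. The next result is not used for Theorem~1. It shows that no choice of version restores the printed statement, and it identifies what the printed variances measure.

\bigskip\noindent
{\bf Proposition 3.} {\it (i) Every version, regular or not, has $\liminf n\Var[\hat\alpha_n]\ge\kappa/(g'(\alpha))^2$, where the variance is infinite if $\hat\alpha_n\notin L^2$.

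(ii) For a regular version, $nE[\Var(\hat\alpha_n\mid\tau)]$ and $nE[\Var(\hat\sigma_n^2\mid\tau)]$ converge to the expressions in part 2 of Theorem~1 with $\kappa_0$ in place of $\kappa$.}

\section{Two sampling schemes}\label{s4}

We look at the two designs considered by \citet{SL}. For exponential spacings with rate $\beta$ we have $g(s)=\beta/(\beta+s)$, and Theorem~1 gives
\begin{align*}
\lim_{n\to\infty}n\{E[\hat\alpha_n]-\alpha\}&=\frac{(\beta+\alpha)^3(3\beta+2\alpha)}{\beta^2(\beta+2\alpha)},\\
\lim_{n\to\infty}n\Var[\hat\alpha_n]&=\frac{\alpha(\beta+\alpha)^2(2\beta^2+7\alpha\beta+2\alpha^2)}{\beta^2(\beta+2\alpha)}.
\end{align*}
These are the functions of $\beta$ to minimize when choosing the sampling rate. A modification such as (\ref{cap}) cannot be avoided here. Given $\tau$ and $X_{t_1},\dots,X_{t_{n-1}}$, the variable $T_n$ is almost surely a nondegenerate normal, so its density is positive at $0$, while $V_n\ge X_{t_1}^2/n>0$. Since $g^{-1}(x)=\beta(1/x-1)$, it follows that $E[g^{-1}(T_n/V_n);\,T_n>0]=\infty$ for every $n\ge2$.

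In the second design the spacings are at least some $\delta>0$, and then no cap is needed. Indeed $g(s)\le e^{-\delta s}$, so $(g^{-1}(x))^4\le\delta^{-4}\log^4(1/x)\le Cx^{-1/4}$ on $(0,1)$. Under the conditioning above, $T_n$ has standard deviation at least $c|X_{t_{n-1}}|/n$, where $c^2=\eta(1-e^{-2\alpha\delta})$. A normal variable $N$ with standard deviation $s$ has $E|N|^{-1/2}\le Cs^{-1/2}$ whatever its mean, so $E|T_n|^{-1/2}=O(n^{1/2})$. By the Cauchy-Schwarz inequality, $E[(V_n/|T_n|)^{1/4}]=O(n^{1/4})$. Thus (\ref{est}) itself, given any fixed value on $\{T_n\le0\}$, is a regular version.

\section{Conclusion}

Up to boundary terms, $nS_n$ and $nU_n$ are martingales. The bias and variance of both estimators therefore follow from the fourth moments of two successive observations, with no renewal theory. The formulas of \citet{SL} hold for every regular version and every spacing distribution once $\kappa_0$ is replaced by $\kappa$. The added term measures the fluctuation of the sampling times themselves.

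\section{Appendix}

{\bf Proof of Proposition 1.}
Put $Y_i=X_{t_i}/\sqrt\eta$ and $A_i=e^{-\alpha\Delta_i}$, so that $E[A_i]=a$ and $E[A_i^2]=b$. Solving (\ref{ou}) between sampling times gives
$$
Y_{i+1}=A_iY_i+\sqrt{1-A_i^2}\;\varepsilon_i,
$$
where $Y_1,\varepsilon_1,\varepsilon_2,\dots$ are independent $N(0,1)$ variables, independent of $\tau$. The pair $(A_i,\varepsilon_i)$ is independent of $\mathcal F_i=\sigma(Y_1,\dots,Y_i)$, so
\begin{equation}\label{cond}
E[Y_{i+1}\mid\mathcal F_i]=aY_i,\qquad E[Y_{i+1}^2\mid\mathcal F_i]=bY_i^2+1-b .
\end{equation}
Given $A_i$, the pair $(Y_i,Y_{i+1})$ is standard bivariate normal with correlation $A_i$. Hence each $Y_i$ is $N(0,1)$, and
\begin{equation}\label{mom}
E[Y_iY_{i+1}]=a,\quad E[Y_i^2Y_{i+1}^2]=1+2b,\quad E[Y_i^3Y_{i+1}]=E[Y_iY_{i+1}^3]=3a .
\end{equation}
In particular $E[U_n]=0$ and $E[S_n]=(n-1)a/n-a=-a/n$.

By (\ref{cond}), the $\mathcal F_{i+1}$-measurable variables
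$$
D_i=Y_i(Y_{i+1}-aY_i),\qquad G_i=\frac{Y_{i+1}^2-bY_i^2}{1-b}-1
$$
have mean zero given $\mathcal F_i$, so they are martingale differences. Their laws do not depend on $i$ and have all moments. Summing them gives
\begin{equation}\label{mart}
nS_n=\sum_{i=1}^nD_i-Y_nY_{n+1},\qquad nU_n=\sum_{i=1}^nG_i+\frac{Y_1^2-Y_{n+1}^2}{1-b}.
\end{equation}
The boundary terms are bounded in every $L^p$.

The two sums are $O(\sqrt n)$ in every $L^p$. This is a standard martingale bound \citep{DFJ}, and we recall the short Taylor argument for it (compare \citealp{Rio}). It suffices to take $p\ge4$ even, and then
$$
y^p\le x^p+px^{p-1}(y-x)+\tfrac12p^2(x^{p-2}+y^{p-2})(y-x)^2 .
$$
Let $M_k$ be either partial sum, with $M_0=0$, and let $m=\max_{k\le n}\|M_k\|_p$. Take $x=M_{k-1}$ and $y=M_k$. The linear term has mean zero, so H\"older's inequality gives $E[M_k^p]-E[M_{k-1}^p]\le p^2m^{p-2}\|M_1\|_p^2$. Summation yields $m^2\le np^2\|M_1\|_p^2$. With (\ref{mart}), this proves the norm bounds.

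Finally, martingale differences with different indices are orthogonal. By (\ref{mart}) and the Cauchy-Schwarz inequality, $nE[S_n^2]$, $nE[S_nU_n]$ and $nE[U_n^2]$ are therefore within $O(n^{-1/2})$ of
\begin{align*}
E[D_1^2]&=(1+2b)-6a^2+3a^2=\kappa,\\
E[D_1G_1]&=\frac{E[D_1Y_2^2]}{1-b}=\frac{3a-a(1+2b)}{1-b}=2a,\\
E[G_1^2]&=\frac{E[G_1Y_2^2]}{1-b}=\frac{3-b(1+2b)-(1-b)}{(1-b)^2}=\frac{2(1+b)}{1-b},
\end{align*}
respectively. Here we used (\ref{mom}) and the orthogonality of $D_1$ and $G_1$ to $1$ and $Y_1^2$.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Proposition 2.}
Let $R_n=|S_n|+|U_n|$, fix a small $\rho>0$, and let $n$ be large. On $\{R_n\le\rho\}$ we have $\hat\alpha_n=g^{-1}(a+x)=\alpha+c_1x+c_2x^2+O(|x|^3)$, where
$$
x=\frac{T_n}{V_n}-a=\frac{S_n}{1+U_n}=S_n-S_nU_n+O(R_n^3)
$$
and the implied constants are nonrandom. So $|r_n|\le CR_n^3$ there. On $\{R_n>\rho\}$, the polynomial in (\ref{expa}) is itself at most $CR_n^3$ in absolute value. In both cases
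$$
|r_n|\le CR_n^3+|\hat\alpha_n-\alpha|\,{\bf 1}\{R_n>\rho\}.
$$
By Proposition~1 and Markov's inequality, $P(R_n>\rho)$ decays faster than every power of $n$. H\"older's inequality and regularity now give
$$
\|r_n\|_3\le C\|R_n\|_9^3+\|\hat\alpha_n-\alpha\|_4\,P(R_n>\rho)^{1/12}=O(n^{-3/2}).
$$
Since $(\hat\sigma_n^2-\sigma^2)/(2\eta)=\alpha U_n+(1+U_n)(\hat\alpha_n-\alpha)$, equation (\ref{exps}) holds with
$$
r_n'=(1+U_n)r_n-c_1S_nU_n^2+c_2S_n^2U_n .
$$
This is $O(n^{-3/2})$ in $L^2$, again by H\"older's inequality.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem 1.}\\
{\it Part (i)}. By Proposition~1, $n$ times the expectations of (\ref{expa}) and (\ref{exps}) are $-ac_1-2ac_1+\kappa c_2$ and $-ac_1+\kappa c_2$, up to $O(n^{-1/2})$.

\medskip\noindent
{\it Part (ii)}. Each of (\ref{expa}) and (\ref{exps}) is a linear part $L_n$, namely $c_1S_n$ or $\alpha U_n+c_1S_n$, plus a term of $L^2$ norm $O(1/n)$. As $\|L_n\|_2=O(n^{-1/2})$ and $E[L_n]=O(1/n)$, its variance is $E[L_n^2]+O(n^{-3/2})$. By Proposition~1, the two values of $nE[L_n^2]$ are
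$$
c_1^2\kappa\qquad\text{and}\qquad \frac{2\alpha^2(1+b)}{1-b}+4\alpha ac_1+c_1^2\kappa,
$$
up to $O(n^{-1/2})$. These are the stated formulas.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Proposition 3.}\\
{\it Part (i)}. For small $\rho$ and large $n$, the given version agrees on $\{R_n\le\rho\}$ with $\tilde\alpha_n\in[0,n]$. Write each variance as half the mean squared difference of two independent copies, and restrict to the event that both copies have $R_n\le\rho$. This gives $\Var[\hat\alpha_n]\ge\Var[\tilde\alpha_n]-n^2P(R_n>\rho)$. The last term is $o(1/n)$, and Theorem~1 applies to $\tilde\alpha_n$.

\medskip\noindent
{\it Part (ii)}. The map $Z\mapsto Z-E[Z\mid\tau]$ is a contraction of $L^2$. So, as above, we may replace (\ref{expa}) and (\ref{exps}) by $L_n$ at a cost $O(n^{-3/2})$. Since $E[U_n\mid\tau]=0$ and $E[S_n\mid\tau]=n^{-1}\sum_{i<n}A_i-a$, in both cases
$$
nE[\Var(L_n\mid\tau)]=n\Var[L_n]-c_1^2\Big(1-\frac1n\Big)(b-a^2).
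$$
In the limit, this replaces $c_1^2\kappa$ by $c_1^2\kappa_0$.
\hfill$\Box$

\end{document}
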